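\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\KL}{\mathrm{KL}}

\title{Independent Counterfactual Errors Break the Curse of Horizon\\ in Causal Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

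\begin{document}
\maketitle

\begin{abstract}
Tensorized marginal structural models write the potential outcomes of $N$ subjects, at $T$ times and under $2^k$ treatment regimes, as a low-rank tensor plus independent errors. The available error bounds grow exponentially in $k$. Independence along the regime mode is a cross-world assumption and plays no part in identification. We show that it nevertheless limits time-varying confounding. When all regimes are marginally well represented, it suffices to weight the last $O(\log(N\wedge T))$ treatments, even if every treatment is confounded and affects the outcome. For propensity scores in $[\delta,1-\delta]$ and long regimes, the minimax mean squared error is $(N\wedge T)^{-\alpha}$, up to powers of $k$ and $\log(N+T)$. Here $\alpha=\log 2/\log[1/\{2\delta(1-\delta)\}]$ for $\delta\ge\delta_0\approx0.11$, and $\alpha$ has a different explicit form below $\delta_0$. We prove this for every $\delta$ when the regime factor is known, and for $\delta\ge\delta_0$ and $2^k\le N\vee T$ when it is unknown. The lower bound holds with independent standard Gaussian errors. Both bounds extend to errors that are correlated across regimes.
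\end{abstract}

\section{Introduction}\label{sec:intro}

Marginal structural models (MSMs) describe the mean outcome under each sequence of treatments, and are usually fitted by inverse probability of treatment weighting (IPTW; Robins et al., 2000). The weight has one factor for each treatment, so its variance can grow exponentially with the length of the sequence. This is known as the curse of horizon. History-restricted MSMs keep only the last $k$ treatments (Neugebauer et al., 2007). Mandal and Parkes (2019) and Gao et al.\ (2025) arrange the resulting potential outcomes in an $N\times T\times2^k$ tensor and recover its low-rank mean by weighted least squares. The curse remains in their guarantees. The former prove consistency for $k$ at most logarithmic in $N$ or $T$. The bound of the latter, expressed per entry, contains the factor $\{(1-\delta)^2/(2\delta^4)\}^k$, where $\delta$ is the overlap constant. At $\delta=0.2$ this factor is $200^k$.

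Gao et al.\ (2025) take the entries of the error tensor to be independent, as is customary in tensor completion. In a causal model the assumption has an unusual meaning. It relates the $2^k$ outcomes that one subject could have at one time, only one of which ever occurs. Such cross-world assumptions are studied for individual treatment effects, but they are not needed to identify mean outcomes (Bodik et al., 2025). We ask whether independence across regimes changes how well the mean tensor can be \emph{estimated}.

It does, for the following reason. Time-varying covariates may reveal the errors, so that treatment decisions steer a subject toward regimes with large errors. Suppose that only the last $m$ decisions are weighted. The earlier decisions then select a block of $2^m$ regimes, and weighting averages over that block. Each block average has size $2^{-m/2}$, and the largest of the $2^{k-m}$ averages has size about $\sqrt{k-m}\,2^{-m/2}$. The remaining confounding therefore decays geometrically in $m$, however informative the covariates are. We show that balancing this bias against the variance of the weights is optimal among all estimators.

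Dropping early factors from an importance weight is not a new device. Guo et al.\ (2017) drop them when an estimated covariance is small. Seya et al.\ (2024) drop them when the early treatments are independent of the potential outcomes. The closest result is that of Hu and Wager (2023), who show that partial-history weighting attains a polynomial minimax rate for the value of a policy in a partially observed Markov decision process. Their bias decays because the process mixes and forgets early treatments. In our setting the covariates need not mix, and the first treatment in a regime may matter as much as the last. Matrix completion methods for panel data (Athey et al., 2021; Mehrotra et al., 2026) index potential outcomes by the current treatment alone, so the question does not arise there. We know of no earlier result in which the cross-world dependence of errors determines a minimax rate for mean outcomes.

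The paper makes three contributions: 1) we prove that least squares with short weights has polynomially decaying risk, with no exponential factor from the weights; 2) we construct a lower bound in which the covariates conceal the signal while the errors remain exactly independent and Gaussian; and 3) for a known regime factor, we determine the minimax exponent for every overlap level and for a range of cross-world dependence, and find a phase transition. For an unknown regime factor, our exponents agree on one side of the transition. On the other side they differ, by less than 12\% when the errors are independent.

Section \ref{sec:causal} states the causal model, and Section \ref{sec:tensor} defines the estimators. Section \ref{sec:guarantee} gives the results, and Section \ref{sec:discussion} describes what remains open. The Appendix contains the proofs.

\section{Sequential treatments and counterfactual errors}\label{sec:causal}

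\subsection{Notation and causal assumptions}

Subject $i=1,\dots,N$ receives binary treatments $A_{i,j}$ at times $j=2-k,\dots,T$. A covariate vector $X_{i,j-1}$ is recorded before $A_{i,j}$. For $t=1,\dots,T$, an outcome $Y_{i,t}$ is recorded after $A_{i,t}$. Let $H_{i,j}$ be everything recorded on subject $i$ before $A_{i,j}$. The regime at time $t$ is $L_{i,t}=A_{i,(t-k+1):t}\in\{0,1\}^k$, and $K=2^k$. We call a pair $(i,t)$ a cell. As in Gao et al.\ (2025), consistency and history restriction give
\[
Y_{i,t}=\cY_{i,t,L_{i,t}},\qquad \cY=\cY^*+\cE\in\mathbb R^{N\times T\times K},
\]
where $\cY$ holds the potential outcomes and $\cY^*$ is its mean. Fix $\delta\in(0,1/2)$ and $\kappa\ge1$.

\begin{assumption}[Sequential randomization and overlap]\label{a:sra}
Subjects are independent, and
\[
\pr(A_{i,j}=1\mid H_{i,j},\cY_{i,:,:})=e_{i,j}(H_{i,j})\in[\delta,1-\delta]
\]
for known functions $e_{i,j}$.
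\end{assumption}

\begin{assumption}[Marginal coverage]\label{a:cover}
$\pr(L_{i,t}=l\mid A_{i,j},\,j\le t-k)\ge1/(\kappa K)$ for all $i,t,l$.
\end{assumption}

Assumption \ref{a:sra} is the full-data form of sequential randomization. It allows the covariates to depend on the errors in any way; they may even reveal all of $\cE_{i,:,:}$ at baseline. Assumption \ref{a:cover} concerns the law of the treatments alone. It holds with $\kappa=1$ in our lower bound, although every propensity score there equals $\delta$ or $1-\delta$.

Some coverage condition is needed even without confounding. Suppose that treatments are independent Bernoulli$(\delta)$ variables and $k$ is a large multiple of $\log(NT)$. With high probability no observed regime has $k/2$ or more ones, so the rank-one tensors $\pm1\{l\text{ has at least }k/2\text{ ones}\}$ cannot be distinguished.

\subsection{Dependence across regimes}

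We write a regime as $l=uv$, with prefix $u$ and suffix $v$, and use $|\cdot|$ for the Euclidean norm. Fix $\gamma\in(0,1]$.

\begin{assumption}[Counterfactual errors]\label{a:noise}
The fibers $\cE_{i,t,:}$ are independent across cells. For $0\le m\le k$, $u\in\{0,1\}^{k-m}$ and $z\in\mathbb R^{2^m}$,
\[
\E\exp\Big(\sum_{v\in\{0,1\}^m}z_v\cE_{i,t,uv}\Big)\le\exp\big\{2^{(1-\gamma)m}|z|^2/2\big\}.
\]
\end{assumption}

Independent sub-Gaussian entries with variance proxy one satisfy this with $\gamma=1$, which is our main case. In general, the average of a block of $2^m$ errors has variance at most $2^{-\gamma m}$. The excluded value $\gamma=0$ would allow arbitrary dependence within a fiber.

\section{Tensor completion with short weights}\label{sec:tensor}

\subsection{Preliminaries}

Put $n=NT$, $n_0=N\wedge T$ and $\Lambda=\log(N+T+K)$, so that $k\le2\Lambda$. The loss is the mean square $\|\cX\|^2=\|\cX\|_F^2/(nK)$.

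Fix $r\ge1$ and $\mu\ge2$, and let $(d_1,d_2,d_3)=(N,T,K)$. The class $\fC$ consists of the Tucker tensors $\cX=\mathcal G\times_1\bU_1\times_2\bU_2\times_3\bU_3$ with $\|\cX\|_{\max}\le1$, where each $\bU_j$ has at most $r$ orthonormal columns and rows of squared norm at most $\mu r/d_j$. After rescaling, $\fC$ contains the incoherent class of Gao et al.\ (2025). We write $\fC(\bU_3)$ for the subclass in which $\bU_3$ is a given incoherent matrix. This is the case when the analyst specifies the features of a regime, as in a classical MSM.

Constants $c,C>0$ depend only on $(\delta,\gamma,\kappa,r,\mu)$. We write $a\lesssim b$ if $a\le C\Lambda^{C}b$.

\subsection{Weighting the most recent treatments}

Let $\pi_{i,j}$ be the propensity of the treatment received, that is, $e_{i,j}(H_{i,j})$ if $A_{i,j}=1$ and $1-e_{i,j}(H_{i,j})$ otherwise. For $1\le m\le k$, define
\begin{equation}\label{eq:est}
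w_{i,t}=\prod_{j=t-m+1}^{t}\frac1{2\pi_{i,j}},\qquad
\widehat\cY_m\in\arg\min_{\cX\in\fC}\sum_{i,t}w_{i,t}\,(Y_{i,t}-\cX_{i,t,L_{i,t}})^2 .
\end{equation}
The fitted tensor still depends on all $k$ treatments. The choice $m=k$ gives the IPTW loss of Gao et al.\ (2025). For a known regime factor we also clip the weights (Ionides, 2008). Let $\widehat\cY_{m,\tau}$ minimize the same loss over $\fC(\bU_3)$, with $w_{i,t}\wedge\tau$ in place of $w_{i,t}$.

\section{Statistical guarantee}\label{sec:guarantee}

We begin with the case in which all three factors are unknown. Let
\[
\rho=\frac1{4\delta(1-\delta)},\qquad \beta=\frac{\gamma\log2}{\gamma\log2+\log\rho}.
\]

\begin{theorem}\label{thm:unknown}
Let Assumptions \ref{a:sra}--\ref{a:noise} hold with $\cY^*\in\fC$, and put $d=N+T+K$. For $1\le m\le k$,
\[
\E\|\widehat\cY_m-\cY^*\|^2\lesssim(k-m)2^{-\gamma m}+\rho^m d/n .
\]
If $d\le n$ and $m=k\wedge\{1+\lfloor(\beta/\gamma)\log_2(n/d)\rfloor\}$, then $\E\|\widehat\cY_m-\cY^*\|^2\lesssim(d/n)^\beta$.
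\end{theorem}

The first term is the squared confounding bias from the unweighted treatments, and the second is the variance. The number $K$ of regimes enters through $d$ because $\bU_3$ has $K$ unknown rows.

To describe the optimal exponent, let $\KL(\cdot\|\cdot)$ be the Kullback--Leibler divergence between Bernoulli laws. Let $q$ be the largest number in $(1/2,1-\delta]$ with $\KL(q\|1/2)\le(\gamma/2)\log2$, and set
\begin{equation}\label{eq:alpha}
I=\KL(q\|1/2),\quad D=\KL(q\|\delta),\quad
\alpha=\frac{\gamma\log2}{\gamma\log2+D-2I},\quad
m_*=\frac{\alpha}{\gamma}\log_2n_0 .
\end{equation}
As $q$ runs from $1/2$ to $1-\delta$, the quantity $D-2I$ increases from $\frac12\log\rho$ to $\log\rho$. Hence $\beta\le\alpha<1$, and $\alpha=\beta$ exactly when $q=1-\delta$.

\begin{theorem}\label{thm:known}
Let Assumptions \ref{a:sra}--\ref{a:noise} hold with $\cY^*\in\fC(\bU_3)$. For every $k$, the choices $m=k\wedge(1+\lfloor m_*\rfloor)$ and $\tau=n_0^{1-\alpha/2}$ give
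\[
\E\|\widehat\cY_{m,\tau}-\cY^*\|^2\lesssim n_0^{-\alpha}.
\]
\end{theorem}

Let $\mathfrak R(\fC)$ and $\mathfrak R\{\fC(\bU_3)\}$ be the minimax risks over all laws that satisfy Assumptions \ref{a:sra}--\ref{a:noise} and have their mean in the given class. Estimators may use all recorded data and the propensity functions.

\begin{theorem}\label{thm:lower}
Let $k>m_*$, and let the column space of $\bU_3$ contain a vector with entries $\pm1$, such as the intercept or the contrast for the current treatment. Then
\[
\mathfrak R(\fC)\ge\mathfrak R\{\fC(\bU_3)\}\ge c\,\Lambda^{-6}n_0^{-\alpha}.
\]
The bound holds over laws in which $\cY^*$ has rank one, the errors are Gaussian, and the treatments are marginally independent fair coins. For $\gamma=1$, the entries of $\cE$ are independent $\mathcal N(0,1)$ variables.
\end{theorem}

Theorems \ref{thm:known} and \ref{thm:lower} match for all $(\delta,\gamma)$. Theorem \ref{thm:unknown} also matches when $q=1-\delta$ and $K\le N\vee T$, since then $d/n\le3/n_0$. Setting $\gamma=1$ answers the question in the Introduction.

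\begin{corollary}\label{cor}
Let $\gamma=1$, and let $\delta_0=0.1100\ldots$ be the number in $(0,1/2)$ whose binary entropy is half a bit. Then
\[
\alpha=\begin{cases}
\log2\big/\log\dfrac1{2\delta(1-\delta)},&\delta\ge\delta_0,\\[8pt]
\log2\big/\KL(1-\delta_0\|\delta),&\delta<\delta_0 .
\end{cases}
\]
Suppose that $k>\alpha\log_2n_0$. Up to powers of $\Lambda$, the minimax risk is $n_0^{-\alpha}$ over $\fC(\bU_3)$, for every $\delta$ and every $\bU_3$ as in Theorem \ref{thm:lower}. It is also $n_0^{-\alpha}$ over $\fC$ if $\delta\ge\delta_0$ and $K\le N\vee T$. Both statements remain true if the errors are required to be independent standard Gaussians.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Exponents for independent errors, computed from their definitions.}
\vspace{0.5em}
\begin{tabular}{lccccc}
\toprule
$\delta$&0.4&0.3&0.2&0.05&0.01\\
\midrule
$\alpha$&0.944&0.799&0.608&0.298&0.185\\
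$\beta$&0.944&0.799&0.608&0.294&0.177\\
\bottomrule
\end{tabular}
\end{table}

The transition has a simple interpretation. A signal of size $2^{-m/2}$ can be concealed by moving it onto treatment paths that are rarely taken. The shift on those paths must stay bounded, so they must make up at least a fraction $2^{-m/2}$ of all paths. The least informative paths take the unlikely treatment a fraction $1-\delta$ of the time, and there are enough of them exactly when $\delta\ge\delta_0$.

For $\delta<\delta_0$ and an unknown regime factor, we only locate the exponent between $\beta$ and $\alpha$. In this range $q=1-\delta_0$ and
\[
D-q\log\frac1{2\delta(1-\delta)}=(q-\tfrac12)\log\{2(1-\delta)^2\}>0,
\]
so $\beta>0.88\,\alpha$.

\begin{remark}[Comparison with full IPTW]
At $\delta=0.2$, Theorem 1 of Gao et al.\ (2025) bounds the mean square error by $200^k/n_0$, up to powers of $\Lambda$. For $K\le N\vee T$, our Theorem \ref{thm:unknown} gives $n_0^{-0.608}$. The settings are not identical. They allow estimated weights and a sieve for baseline covariates, and bound the error with high probability. We bound the expected error, and use Assumption \ref{a:cover} in place of their condition that distant regimes are nearly independent. For $m=k$ our proof needs neither condition, and gives $\rho^kd/n$, where $\rho=1.5625$ at $\delta=0.2$.
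\end{remark}

\begin{remark}[A cross-world restriction is necessary]
We have $\alpha\le2\gamma\log2/\log\rho$ and $m_*\le2\log n_0/\log\rho$. The model with $\gamma=0$ contains the model for every $\gamma>0$. By Theorem \ref{thm:lower}, it therefore admits no bound $\lesssim n_0^{-a}$ with $a>0$ once $k>2\log n_0/\log\rho$.
\end{remark}

\begin{remark}[Estimated weights]\label{rmk:est}
Suppose that the estimators use weights with $|\widehat w_{i,t}/w_{i,t}-1|\le\nu$ in all cells, for a number $\nu\le1/2$. Theorems \ref{thm:unknown} and \ref{thm:known} then hold with the additional term $\nu^2$; see the end of Section \ref{sec:upper}.
\end{remark}

\section{Discussion}\label{sec:discussion}

Independence across the entries of a potential outcomes tensor is a substantive causal assumption. If one accepts it, together with marginal coverage, long regimes can be studied with short weights. Confounding still has a cost, since the exponent is below one for every $\delta<1/2$. If one doubts the assumption, $\gamma$ can serve as a sensitivity parameter, and Theorem \ref{thm:unknown} shows how many treatments to weight at each value.

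Several questions remain open. For an unknown regime factor, we have not determined the rate when $q<1-\delta$ or $K>N\vee T$. We have not optimized the powers of $\Lambda$, and our choice of $m$ requires $\gamma$. Finally, as in Gao et al.\ (2025), the upper bounds concern global minimizers of a nonconvex loss, and we make no claim about computing them.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Athey, S., Bayati, M., Doudchenko, N., Imbens, G., \& Khosravi, K. (2021). Matrix completion methods for causal panel data models. \emph{Journal of the American Statistical Association}, 116.

Bercu, B., \& Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{The Annals of Applied Probability}, 18.

Bodik, J., Huang, Y., \& Yu, B. (2025). Cross-world assumption and refining prediction intervals for individual treatment effects. arXiv:2507.12581.

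Dvoretzky, A., \& Motzkin, T. (1947). A problem of arrangements. \emph{Duke Mathematical Journal}, 14.

Gao, C., Chen, H., Zhang, A. R., \& Yang, S. (2025). Causal inference on sequential treatments via tensor completion. arXiv:2511.15866.

Guo, Z. D., Thomas, P. S., \& Brunskill, E. (2017). Using options and covariance testing for long horizon off-policy policy evaluation. arXiv:1703.03453.

Hu, Y., \& Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{The Annals of Statistics}, 51.

Ionides, E. L. (2008). Truncated importance sampling. \emph{Journal of Computational and Graphical Statistics}, 17.

Mandal, D., \& Parkes, D. (2019). Weighted tensor completion for time-series causal inference. arXiv:1902.04646.

Mehrotra, A., Tran, P., Vu, V. H., \& Zampetakis, M. (2026). Improved guarantees for heterogeneous treatment-effect estimation via matrix completion. arXiv:2605.30319.

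Neugebauer, R., van der Laan, M. J., Joffe, M. M., \& Tager, I. B. (2007). Causal inference in longitudinal studies with history-restricted marginal structural models. \emph{Electronic Journal of Statistics}, 1.

Robins, J. M., Hern\'an, M. A., \& Brumback, B. (2000). Marginal structural models and causal inference in epidemiology. \emph{Epidemiology}, 11.

Russo, D., \& Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.

Seya, N., Taguri, M., \& Ishii, T. (2024). Estimation of time-varying treatment effects using marginal structural models dependent on partial treatment history. arXiv:2412.08042.

Skorokhod, A. V. (1965). \emph{Studies in the Theory of Random Processes}. Addison-Wesley.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wang, Y.-X., Agarwal, A., \& Dud\'ik, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. \emph{ICML}.
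\par}

\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}

Lemmas are stated where they are first needed and proved in Section \ref{sec:lemmas}.

\subsection{Proof of Theorems \ref{thm:unknown} and \ref{thm:known}}\label{sec:upper}

We prove the two theorems together, with $d=N+T+K$ for the first and $d=N+T$ for the second. In both cases $1/n_0\le d/n$. ``With high probability'' means with probability at least $1-C/n$. The loss is at most $4$, so the exceptional events add at most $C/n$ to the risk. Assumption \ref{a:noise} with $m=0$ gives $\|\cE\|_{\max}^2\le C\Lambda$, both in expectation and with high probability.

Write $L_{i,t}=u_{i,t}v_{i,t}$, where $v_{i,t}$ has length $m$. Let $\E_{i,t}$ denote expectation given $\cY$, the data of subjects $1,\dots,i-1$, and $H_{i,t-m+1}$. This conditioning fixes $u_{i,t}$.

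\begin{lemma}\label{lem:w}
For each $v$, $\E_{i,t}[w_{i,t}1\{v_{i,t}=v\}]=2^{-m}$. For $s>0$, $\E_{i,t}w_{i,t}^{1+s}\le\lambda(s)^m$, where $\lambda(s)=\{(2\delta)^{-s}+(2-2\delta)^{-s}\}/2\ge1$ and $\lambda(1)=\rho$.
\end{lemma}

Part (b) of the next lemma is a self-normalized inequality of the kind in Bercu and Touati (2008).

\begin{lemma}\label{lem:mart}
Let finitely many square-integrable variables $Z_j$ be split into at most $k$ sequences, each adapted to its own filtration. Let $\E_j$ denote expectation given the $\sigma$-field that precedes $Z_j$ in its sequence.
\begin{enumerate}
\item[(a)] $\E\{\sum_j(Z_j-\E_jZ_j)\}^2\le k\sum_j\E Z_j^2$.
\item[(b)] For $\eta,y>0$, with probability at least $1-2ke^{-y}$,
\[
\Big|\sum_j(Z_j-\E_jZ_j)\Big|\le\frac\eta2\sum_j(Z_j^2+\E_jZ_j^2)+\frac{ky}\eta .
\]
\item[(c)] If $0\le Z_j\le B$, then with the same probability each of $\sum_jZ_j$ and $\sum_j\E_jZ_j$ is at most three times the other plus $2kBy$.
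\end{enumerate}
\end{lemma}

The lemma applies to functions of $(\cY,w_{i,t},L_{i,t})$ with the conditional expectations $\E_{i,t}$. To see this, split the cells by $t$ modulo $m$ and order each class lexicographically. Gao et al.\ (2025) use a similar splitting.

\paragraph{Step 1: reduction to a net.}
Products of tensors are entrywise. For a tensor $\cZ$ and weights $\omega$, put
\[
\bS_\omega\cZ=\frac1n\sum_{i,t}\omega_{i,t}\cZ_{i,t,L_{i,t}},\qquad
\bQ\cZ=\frac1{n2^m}\sum_{i,t,v}\cZ_{i,t,u_{i,t}v},\qquad
\ell(\Delta)=\Delta^2-2\cE\Delta .
\]
A tensor in the class has at most $Cd$ parameters, each bounded by $\sqrt{nK}$. Partition them on a grid of mesh $(nK)^{-C}$, and pick one member of the class from each occupied box. This gives a $1/n$-net in the max norm. Subtracting $\cY^*$ gives a deterministic set $\fN$ with $\log|\fN|\le Cd\Lambda$.

The estimation error $\widehat\Delta$ satisfies $\bS_\omega\ell(\widehat\Delta)\le0$, where $\omega=w$ or $\omega=w\wedge\tau$. With high probability, the nearest $\Delta\in\fN$ therefore satisfies
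\begin{equation}\label{eq:basic}
\bS_\omega\ell(\Delta)\lesssim\zeta_0:=n^{-2}\sum_{i,t}w_{i,t},\qquad \E\zeta_0=1/n .
\end{equation}
It suffices to bound $\|\Delta\|^2$ for this $\Delta$.

\paragraph{Step 2: confounding by the unweighted treatments.}
We show that, with high probability, for all $\Delta\in\fN$,
\begin{equation}\label{eq:bias}
\|\Delta\|^2/(6\kappa)-\bQ\ell(\Delta)\lesssim(k-m)2^{-\gamma m}+d/n .
\end{equation}
We bound the selection bias by the entropy of the selection, in the spirit of Russo and Zou (2016). For a deterministic array $u$ of prefixes, one per cell, let $\bQ^u$ be $\bQ$ with these prefixes in place of the realized ones. By Assumption \ref{a:noise}, $\bQ^u(\cE\Delta)$ is sub-Gaussian with variance proxy $2^{-\gamma m}\bQ^u(\Delta^2)/n$. Hence, with probability at least $1-e^{-y}$,
\[
2\bQ^u(\cE\Delta)\le2\{2y\,2^{-\gamma m}\bQ^u(\Delta^2)/n\}^{1/2}\le\tfrac12\bQ^u(\Delta^2)+4y\,2^{-\gamma m}/n .
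\]
Take $y=n(k-m)\log2+\log(n|\fN|)$ and a union bound over $\fN$ and all $2^{n(k-m)}$ arrays. The inequality then holds for the realized array, however it depends on $\cE$. Thus
\[
\tfrac12\bQ(\Delta^2)-\bQ\ell(\Delta)\lesssim(k-m)2^{-\gamma m}+d/n .
\]

Next consider $Z_{i,t}=2^{-m}\sum_v\Delta_{i,t,u_{i,t}v}^2\in[0,4]$. Split the cells by $t$ modulo $k$. Condition on the treatments of earlier subjects and those of subject $i$ up to time $t-k$. By Assumption \ref{a:cover}, the conditional mean of $Z_{i,t}$ is at least $(\kappa K)^{-1}\sum_l\Delta_{i,t,l}^2$. Lemma \ref{lem:mart}(c) and a union bound over $\fN$ give $\|\Delta\|^2/\kappa-3\bQ(\Delta^2)\lesssim d/n$, which proves \eqref{eq:bias}. If $m=k$, then $\bQ(\Delta^2)=\|\Delta\|^2$ and Assumption \ref{a:cover} is not needed.

\paragraph{Step 3: fluctuations of the clipped weights.}
A difference of incoherent tensors may be concentrated on a few regimes. The next lemma confines that part to a fixed linear space.

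\begin{lemma}\label{lem:dec}
There are vectors $\phi_{i,t}$ of a common dimension at most $r^2$, depending only on $\cY^*$, with $|\phi_{i,t}|\le\mu r$ and the following property. Each $\Delta\in\fN$ has an associated tensor $\Delta^\circ_{i,t,l}=\phi_{i,t}^\intercal\theta_l$ and numbers $f_i,g_t\ge0$ such that
\[
|\theta_l|\le2,\quad\sum_l|\theta_l|^2\le K\|\Delta\|^2,\quad
|\Delta-\Delta^\circ|_{i,t,l}\le f_i+g_t,\quad
\frac1N\sum_if_i^2+\frac1T\sum_tg_t^2\le C\|\Delta\|^2 .
\]
For the class $\fC(\bU_3)$, one can take $\Delta^\circ=0$.
\end{lemma}

Put $\cR=\ell(\Delta)-\ell(\Delta^\circ)=(\Delta-\Delta^\circ)(\Delta+\Delta^\circ-2\cE)$. With high probability, $|\cR_{i,t,l}|\lesssim f_i+g_t$. Let $\bar w=w\wedge\tau$, and suppose that numbers $V,b$ satisfy
\begin{equation}\label{eq:cond}
\E_{i,t}\bar w_{i,t}^2\le V,\qquad \E_{i,t}(w_{i,t}-\bar w_{i,t})\le b,\qquad\tau^2\le Vn_0 .
\end{equation}
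We claim that, with high probability, for all $\Delta\in\fN$,
\begin{equation}\label{eq:fluct}
|\bS_{\bar w}\cR-\bQ\cR|\lesssim\big(b+\sqrt{Vd/n}\,\big)\|\Delta\| .
\end{equation}
By Lemma \ref{lem:mart}(c) and \eqref{eq:cond}, with high probability $\sum_t\bar w_{i,t}^2\lesssim TV$ for all $i$ and $\sum_i\bar w_{i,t}^2\lesssim NV$ for all $t$. The variables $Z_{i,t}=\bar w_{i,t}\cR_{i,t,L_{i,t}}$ then satisfy
\[
\sum_{i,t}(Z_{i,t}^2+\E_{i,t}Z_{i,t}^2)\lesssim\sum_{i,t}(\bar w_{i,t}^2+V)(f_i^2+g_t^2)\lesssim nV\|\Delta\|^2 .
\]
For $\Delta\ne0$, apply Lemma \ref{lem:mart}(b) with $\eta=\sqrt{d/(nV)}/\|\Delta\|$ and $y=\log(kn|\fN|)$. A union bound gives
\[
n^{-1}\Big|\sum_{i,t}(Z_{i,t}-\E_{i,t}Z_{i,t})\Big|\lesssim\sqrt{Vd/n}\,\|\Delta\| .
\]
By Lemma \ref{lem:w}, $\bQ\cR=n^{-1}\sum_{i,t}\E_{i,t}(w_{i,t}\cR_{i,t,L_{i,t}})$. Therefore
\[
\Big|\bQ\cR-n^{-1}\sum_{i,t}\E_{i,t}Z_{i,t}\Big|\lesssim bn^{-1}\sum_{i,t}(f_i+g_t)\lesssim b\|\Delta\|,
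\]
and \eqref{eq:fluct} follows.

\paragraph{Step 4: conclusion for Theorem \ref{thm:known}.}
Define $s\in(0,1]$ by $q/(1-q)=\{(1-\delta)/\delta\}^s$. Then $2q=(2\delta)^{-s}/\lambda(s)$ and $2(1-q)=(2-2\delta)^{-s}/\lambda(s)$. Substitution in the definition of $I$ gives
\[
\log\lambda(s)=s(D-I)-I=s\{D-2I+(\gamma/2)\log2\}-(\gamma/2)\log2 .
\]
The second equality holds because either $s=1$ or $I=(\gamma/2)\log2$. Multiplying by $m_*$ and using \eqref{eq:alpha} gives $\lambda(s)^{m_*}=\tau^sn_0^{-\alpha/2}$.

Now $w-\bar w\le\tau^{-s}w^{1+s}$, $\bar w^2\le\tau^{1-s}w^{1+s}$ and $m\le m_*+1$. By Lemma \ref{lem:w}, \eqref{eq:cond} holds with $b=\lambda(s)n_0^{-\alpha/2}$ and $V=\lambda(s)n_0^{1-\alpha}$. Here $\cR=\ell(\Delta)$ and $d/n\le2/n_0$. Also $(k-m)2^{-\gamma m}\le kn_0^{-\alpha}$, since either $m=k$ or $m>m_*$. Combining \eqref{eq:basic}, \eqref{eq:bias} and \eqref{eq:fluct} gives
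\[
\|\Delta\|^2\lesssim n_0^{-\alpha}+n_0^{-\alpha/2}\|\Delta\|+\zeta_0 .
\]
Solving this inequality and taking expectations proves Theorem \ref{thm:known}.

\paragraph{Step 5: conclusion for Theorem \ref{thm:unknown}.}
Clipping is now used only in the analysis. Take $V=\rho^m$, $\tau=\sqrt{Vn_0}$ and $b=\sqrt{V/n_0}$. These satisfy \eqref{eq:cond}, because $w-\bar w\le w^2/\tau$. We have
\begin{equation}\label{eq:split}
\bQ\ell(\Delta)=\bS_w\ell(\Delta)+(\bQ-\bS_{\bar w})\cR-\bS_{w-\bar w}\cR+(\bQ-\bS_w)\ell(\Delta^\circ).
\end{equation}
The first two terms are bounded by \eqref{eq:basic} and \eqref{eq:fluct}. For the third, the Cauchy--Schwarz inequality gives $|\bS_{w-\bar w}\cR|\lesssim\zeta_1\|\Delta\|$, where
\[
\zeta_1^2=\frac1N\sum_i\Big\{\frac1T\sum_t(w_{i,t}-\bar w_{i,t})\Big\}^2+\frac1T\sum_t\Big\{\frac1N\sum_i(w_{i,t}-\bar w_{i,t})\Big\}^2 .
\]
By Lemma \ref{lem:mart}(a), $\E\zeta_1^2\lesssim b^2+V/n_0\lesssim Vd/n$.

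For the fourth term, write $\ell(\Delta^\circ)_{i,t,l}=\langle F_{i,t,l},\vartheta_l\rangle$, with $F_{i,t,l}=(\phi_{i,t}\phi_{i,t}^\intercal,-2\cE_{i,t,l}\phi_{i,t})$ and $\vartheta_l=(\theta_l\theta_l^\intercal,\theta_l)$. Since $|\vartheta_l|\le3|\theta_l|$, this term is at most $3\zeta_2\|\Delta\|$ in absolute value, where
\[
\zeta_2^2=K\sum_l\Big|\frac1n\sum_{i,t}\Big(w_{i,t}1\{L_{i,t}=l\}-\E_{i,t}[w_{i,t}1\{L_{i,t}=l\}]\Big)F_{i,t,l}\Big|^2 .
\]
Apply Lemma \ref{lem:mart}(a) to each coordinate. Each cell has exactly one observed regime, so
\[
\E\zeta_2^2\le CkKn^{-2}\sum_{i,t}\E\{w_{i,t}^2(1+\|\cE\|_{\max}^2)\}\lesssim VK/n .
\]
Neither $\zeta_1$ nor $\zeta_2$ depends on $\Delta$. Substituting \eqref{eq:split} in \eqref{eq:bias} and solving for $\|\Delta\|$ gives, with high probability,
\[
\|\Delta\|^2\lesssim(k-m)2^{-\gamma m}+Vd/n+\zeta_0+\zeta_1^2+\zeta_2^2 .
\]
Taking expectations proves the first claim. The stated choice of $m$ gives $\rho^m\le\rho(n/d)^{1-\beta}$ and $(k-m)2^{-\gamma m}\le k(d/n)^\beta$, which proves the second. \qed

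\medskip
For Remark \ref{rmk:est}, note that clipping preserves the bound on the relative error of the weights. The inequality $\bS_{\widehat\omega}\ell(\widehat\Delta)\le0$ then implies
\[
\tfrac12\bS_\omega\widehat\Delta^2\le2\bS_\omega(\cE\widehat\Delta)+2\nu\,\bS_\omega|\cE\widehat\Delta|,
\qquad\text{so}\qquad
\bS_\omega(\widehat\Delta^2-8\cE\widehat\Delta)\le16\nu^2\,\bS_\omega\cE^2 .
\]
The proof above applies with $4\cE$ in place of $\cE$, and $\E\,\bS_\omega\cE^2\lesssim1$.

\subsection{Proof of Theorem \ref{thm:lower}}

Placing a perturbation where importance weights are large is a familiar idea in lower bounds (Wang et al., 2017). The difficulty here is to do so without changing the joint law of the errors, and for overlapping windows at once. We represent the perturbation as a martingale and embed its increments in the Haar coefficients of the errors.

Let $m=1+\lfloor m_*\rfloor\le k$, and write $\chi(a)=2a-1$. Set
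\[
\eta=c_1\Lambda^{-1/2},\qquad \varepsilon=c_0\,\eta\,m^{-5/2}2^{-\gamma m/2},
\]
where $c_0,c_1\in(0,1)$ are small constants chosen below.

\paragraph{Step 1: potential outcomes.}
We omit the subject index when discussing one subject. For each $t$, take independent standard Gaussians $\xi_t^\circ$ and $\xi_{t,u}$, where $u$ runs over binary words of length $0,\dots,k-1$. These are independent across times and subjects. Put $\psi_h=(2^\gamma-1)^{1/2}2^{-\gamma h/2}$. For $l=a_{(t-k+1):t}$, define
\begin{equation}\label{eq:haar}
\cZ_{t,l}=2^{-\gamma k/2}\xi_t^\circ+\sum_{j=t-k+1}^t\psi_{t-j+1}\,\chi(a_j)\,\xi_{t,a_{(t-k+1):(j-1)}} .
\end{equation}
Consider a block of $2^p$ regimes with a common prefix. The covariance matrix of \eqref{eq:haar} on this block is diagonal in the Haar basis. The constant vector has eigenvalue
\[
2^p\Big(2^{-\gamma k}+\sum_{h=p+1}^k\psi_h^2\Big)=2^{(1-\gamma)p}.
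\]
A Haar vector supported on $2^h$ regimes, $1\le h\le p$, has eigenvalue $2^h\psi_h^2\le2^{(1-\gamma)p}$. Hence $\cZ$ satisfies Assumption \ref{a:noise}, also after deterministic sign changes of its entries. For $\gamma=1$ all eigenvalues equal one, so the entries are independent standard Gaussians.

Next we define a set $\mathcal T$ of active times and divide the active cells into groups.
\begin{itemize}
\item If $T\le N$, all times are active, and each subject forms a group.
\item If $N<T$, cut $\{1,\dots,T\}$ into consecutive intervals of length $m$, the last possibly shorter. The odd-numbered intervals are active. Each of them, taken over all subjects, forms a group.
\end{itemize}
In both cases $|\mathcal T|\ge T/2$, and each group has at most $mn_0$ cells. Give each group a sign. Let $\varsigma_{i,t}$ be the sign of the group containing $(i,t)$, with $\varsigma_{i,t}=1$ for inactive cells. Let $z\in\{\pm1\}^K$ lie in the column space of $\bU_3$, and set
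\[
\cY_{i,t,l}=\varsigma_{i,t}z_l\big(\varepsilon1\{t\in\mathcal T\}+\cZ_{i,t,l}\big).
\]
The mean has rank one, and it lies in $\fC(\bU_3)$ because $\mu\ge2$ and $\varepsilon\le1$.

\paragraph{Step 2: covariates and treatments.}
We need a martingale that grows slowly and is usually zero under a biased coin.

\begin{lemma}\label{lem:hide}
There are functions $\Gamma_p$ on $\{\pm1\}^{p-1}$, for $p=1,\dots,m$, with $|\Gamma_p|\le Cm^22^{\gamma(p-1)/2}$ and the following property. If $x_1,\dots,x_m$ are independent signs with $\pr(x_p=1)=\delta$, then
\[
M(x)=1+\sum_{p=1}^mx_p\Gamma_p(x_{1:(p-1)})\quad\text{satisfies}\quad\E M(x)^2\le Cm^2e^{-m(D-2I)} .
\]
\end{lemma}

Let $W$ be a standard Brownian motion. Let $\sigma$ be the minimum of $1/2$ and its exit time from $(-\eta,\eta)$, as in the embedding of Skorokhod (1965). For a vector $\be$ with $|\be|\le1$ and an independent standard Gaussian vector $\xi'$, put
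\[
\xi=\be W_1+(\bI-\be\be^\intercal)^{1/2}\xi',\qquad X=(B,\sigma),\qquad B=W_\sigma .
\]
Then $\xi\sim\mathcal N(0,\bI)$. By the strong Markov property,
\begin{equation}\label{eq:embed}
\xi\mid X\sim\mathcal N(B\be,\ \bI-\sigma\be\be^\intercal).
\end{equation}
Let $Q_{\be}(\cdot\mid\xi)$ be the conditional law of $X$ given $\xi$. The marginal law of $X$ does not depend on $\be$. The variable $B$ is symmetric and almost surely nonzero.

For each subject independently, perform the following steps at $j=2-k,\dots,T$.
\begin{enumerate}
\item Let $\xi^{(j)}$ have coordinates $\xi_{t,A_{(t-k+1):(j-1)}}$, indexed by the $t\in\{1,\dots,T\}$ with $j\le t<j+k$.
\item On the same index set, put
\[
\be^{(j)}_t=\frac{\varepsilon\,\Gamma_{m-t+j}(x_{(t-m+1):(j-1)})}{\eta\,\psi_{t-j+1}}\quad\text{if }t\in\mathcal T\text{ and }t<j+m,
\]
and $\be^{(j)}_t=0$ otherwise. The signs $x$ come from item 4 at earlier times.
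\item Draw the covariate $X_{j-1}=(B_j,\sigma_j)$ from $Q_{\be^{(j)}}(\cdot\mid\xi^{(j)})$.
\item Draw an independent sign $x_j$ with $\pr(x_j=1)=\delta$, and set $\chi(A_j)=x_j\,\mathrm{sign}(B_j)$.
\end{enumerate}
The vector $\be^{(j)}$ has at most $m$ nonzero coordinates. Each is at most $C\varepsilon m^22^{\gamma m/2}/\eta=Cc_0m^{-1/2}$ in absolute value. Thus $|\be^{(j)}|\le1$ for small $c_0$, and item 3 is well defined.

Assumption \ref{a:sra} holds by item 4. The propensity score is $\delta$ if $B_j>0$ and $1-\delta$ otherwise. The procedure does not use the group signs, so the law of the covariates and treatments does not depend on them.

\paragraph{Step 3: conditional law of the outcomes.}
The coordinates of $\xi^{(j)}$ are selected by past treatments. None has been used earlier, because $t$ and the length of the word $u$ determine the only time at which $\xi_{t,u}$ can be used. Induction on $j$ therefore shows the following. Given the covariates and treatments generated so far, the vectors $\xi^{(j)}$ already used are independent with the laws \eqref{eq:embed}. The unused coefficients are independent standard Gaussians, independent of those vectors.

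It follows that the $X_{j-1}$ are independent copies of $X$, and the $A_j$ are independent fair coins. Hence Assumption \ref{a:cover} holds with $\kappa=1$.

Now condition on all covariates and treatments, which determine the $x_j$. By \eqref{eq:haar} and \eqref{eq:embed}, the vector $(\cZ_{t,L_t})_t$ is Gaussian. Its covariance $\Sigma$ has two properties:
\begin{itemize}
\item $\Sigma\succeq\bI/2$, because $\bI-\sigma\be\be^\intercal\succeq\bI/2$ and $2^{-\gamma k}+\sum_{h=1}^k\psi_h^2=1$.
\item For $t\ne t'$, $\Sigma_{t,t'}=0$ unless $t$ and $t'$ lie in the support of a common $\be^{(j)}$. This requires $t,t'\in\mathcal T$ and $|t-t'|<m$.
\end{itemize}
The outcomes in one group are therefore conditionally independent of all other outcomes.

Let $\Omega$ be the event that $|B_j|=\eta$ for all subjects and times. A Brownian path that stays in $(-\eta,\eta)$ has increments smaller than $2\eta$ on all time intervals of length $\eta^2$. Hence
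\[
\pr(|B|<\eta)\le\pr\{|\mathcal N(0,1)|<2\}^{\lfloor1/(2\eta^2)\rfloor}.
\]
There are at most $e^{2\Lambda}$ covariates, so $\pr(\Omega)\ge3/4$ for small $c_1$. On $\Omega$ we have $\chi(A_j)B_j=\eta x_j$. For $t\in\mathcal T$, the conditional mean of $\varepsilon+\cZ_{t,L_t}$ is then
\[
\varepsilon+\sum_{j=t-m+1}^t\psi_{t-j+1}\,\eta x_j\be_t^{(j)}=\varepsilon M(x_{(t-m+1):t}).
\]

\paragraph{Step 4: testing one sign.}
Fix a group, and let $\boldsymbol h$ be the vector with coordinates $\varepsilon M(x_{i,(t-m+1):t})$ over its cells. On $\Omega$, changing the sign of the group changes the conditional law of its variables $z_{L_{i,t}}Y_{i,t}$ between $\mathcal N(\boldsymbol h,\Sigma')$ and $\mathcal N(-\boldsymbol h,\Sigma')$, where $\Sigma'\succeq\bI/2$. The conditional law of the other outcomes is unchanged. The two Gaussian laws have Kullback--Leibler divergence at most $4|\boldsymbol h|^2$. By Lemma \ref{lem:hide} and $m>m_*$,
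\[
\E|\boldsymbol h|^2\le Cm^3n_0\varepsilon^2e^{-m(D-2I)}\le Cc_0^2\,n_0e^{-m(\gamma\log2+D-2I)}\le Cc_0^2 .
\]
By Pinsker's inequality, the total variation distance between the two laws of the data is at most $1/4+(2\E|\boldsymbol h|^2)^{1/2}$. This is at most $1/2$ for small $c_0$.

We conclude with Assouad's argument (Tsybakov, 2009). Give the groups independent uniform signs. Any guess of one sign is then wrong with probability at least $1/4$. Given an estimator $\widehat\cY$, guess the sign of $\sum z_l\widehat\cY_{i,t,l}$, where the sum runs over the group and all regimes. A wrong guess forces a mean square error of at least $\varepsilon^2$ on that group. The groups cover at least half of the cells, so the risk is at least $\varepsilon^2/8$. Since $m\le2\Lambda$ and $2^{-\gamma m}\ge n_0^{-\alpha}/2$, this is at least $c\Lambda^{-6}n_0^{-\alpha}$. \qed

\subsection{Proofs of the lemmas}\label{sec:lemmas}

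\begin{proof}[Proof of Lemma \ref{lem:w}]
Condition on $\cY$, the earlier subjects and $H_{i,j}$, and write $e=e_{i,j}(H_{i,j})$. By Assumption \ref{a:sra}, the mean of $1\{A_{i,j}=a\}/(2\pi_{i,j})$ is $1/2$ for each $a$. The mean of $(2\pi_{i,j})^{-1-s}$ is $\{(2e)^{-s}+(2-2e)^{-s}\}/2$. This is convex in $e$ and symmetric about $1/2$, so it lies between $1$ and $\lambda(s)$. Iterate from $j=t$ down to $j=t-m+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mart}]
Part (a) follows from the orthogonality of martingale differences within each sequence and the Cauchy--Schwarz inequality across sequences.

For (b), note that $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$. For $x\ge0$ this follows from $x-x^2/2\le\log(1+x)$, and for $x<0$ from $e^x\le1+x+x^2/2$. Hence, along each sequence and for either sign,
\[
\exp\Big\{\pm\eta\sum_j(Z_j-\E_jZ_j)-\frac{\eta^2}2\sum_j(Z_j^2+\E_jZ_j^2)\Big\}
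\]
is a supermartingale that starts at one. Apply Markov's inequality and add the bounds over the sequences. Part (c) follows from (b) with $\eta=1/B$, because $Z_j^2\le BZ_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
We use one consequence of incoherence. If a vector lies in the column space of a factor matrix, then each squared coordinate is at most $\mu r$ times the mean square of the vector.

Write $\Delta=\cX-\cY^*$. Let $\bU_1^*,\bU_2^*$ be factors of $\cY^*$, with projections $\bP_1,\bP_2$. Then $\Delta=\Delta^\circ+\Delta'+\Delta''$, where
\[
\Delta^\circ=\Delta\times_1\bP_1\times_2\bP_2,\qquad
\Delta'=\cX\times_1\bP_1^\perp,\qquad
\Delta''=\cX\times_1\bP_1\times_2\bP_2^\perp .
\]
All three are orthogonal projections of $\Delta$.

The mode-2 and mode-3 fibers of $\Delta'$ lie in the factor spaces of $\cX$. Hence $|\Delta'_{i,t,l}|\le f_i$, where $f_i$ is $\mu r$ times the root mean square of the slice $\Delta'_{i,:,:}$. The mode-1 fibers of $\Delta''$ lie in the column space of $\bU_1^*$, and its mode-3 fibers lie in a factor space of $\cX$. Hence $|\Delta''_{i,t,l}|\le g_t$, where $g_t$ is $\mu r$ times the root mean square of $\Delta''_{:,t,:}$. The required bound on $f$ and $g$ follows.

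Let $\phi_{i,t}$ be $\sqrt n$ times the Kronecker product of row $i$ of $\bU_1^*$ and row $t$ of $\bU_2^*$. Then $|\phi_{i,t}|\le\mu r$, $n^{-1}\sum_{i,t}\phi_{i,t}\phi_{i,t}^\intercal=\bI$, and $\Delta^\circ_{i,t,l}=\phi_{i,t}^\intercal\theta_l$ for some $\theta_l$. Thus $|\theta_l|^2$ is the mean square of $\Delta^\circ_{:,:,l}$, which is at most that of $\Delta_{:,:,l}$. This gives both bounds on $\theta_l$.

In $\fC(\bU_3)$, the mode-3 fibers of $\Delta^\circ$ lie in the column space of $\bU_3$. Hence $\|\Delta^\circ\|_{\max}\le(\mu r)^{3/2}\|\Delta\|$. Add this number to each $f_i$ and replace $\Delta^\circ$ by zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Put $q'=\lceil mq\rceil/m$ and $I'=\KL(q'\|1/2)$. The divergence is convex, it is at most $\log2$, and $1-q\ge\delta$. Hence $I'\le I+(\log2)/(\delta m)$.

Let $G\subset\{\pm1\}^m$ consist of the sequences that have exactly $q'm$ plus signs, and at most $q'p$ plus signs among the first $p$ entries for every $p$. Every sequence with $q'm$ plus signs has a cyclic shift in $G$: start just after a maximum of the partial sums of $1\{x_p=1\}-q'$. This is the cycle argument of Dvoretzky and Motzkin (1947). The standard entropy bound for binomial coefficients now gives
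\[
g:=2^{-m}|G|\ge\frac{2^{-m}}m\binom m{q'm}\ge\frac{e^{-mI'}}{m(m+1)} .
\]

Under independent fair signs, let $M_p=\pr(G\mid x_{1:p})/g$. This is a nonnegative martingale with $M_0=1$. Its increments therefore have the form $x_p\Gamma_p(x_{1:(p-1)})$ with $|\Gamma_p|\le M_{p-1}$, and $M=M_m=1_G/g$.

If $M_p>0$, a completion of $x_{1:p}$ to a member of $G$ needs at least $q'(m-p)$ further plus signs. By the Chernoff bound, this has probability at most $e^{-(m-p)I'}$. Hence
\[
M_p\le m(m+1)e^{pI'}\le Cm^22^{\gamma p/2},
\]
which proves the bound on $\Gamma_p$.

Finally, let each sign be positive with probability $\delta$. Since $q'\ge q$ and $\delta<1/2$,
\[
\E M^2=\frac{(2\delta)^{q'm}(2-2\delta)^{(1-q')m}}g\le\frac{e^{-m(D-I)}}g\le Cm^2e^{-m(D-2I)} .\qedhere
\]
\end{proof}

\end{document}
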